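# Optimal Pool Size and Label Complexity for Distribution-Free Pool Based Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pool based active learning of linear predictors under the squared loss, with no assumption on the distribution of the points and no linear model for the labels. Suppose that $\mathbb E[y^2|x]\le1$ and that the best linear predictor has risk at most $\nu$. For $\epsilon\le\nu/40$ and $\delta\le1/16$, we show that excess risk $\epsilon$ with probability $1-\delta$ requires
$$\Theta\Big(\frac{d+\ln(1/\delta)}{\epsilon}\Big)\ \text{unlabeled points}\qquad\text{and}\qquad\Theta\Big(\frac{\nu d+\min\{1,\nu d\}\ln(1/\delta)}{\epsilon}\Big)\ \text{labels}.$$
One algorithm attains both bounds, and all hidden constants are absolute. This replaces the excess risk theorem of Ganti and Gray by an optimal one and removes its four assumptions. We also improve the rate of their own algorithm, UPAL.

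## 1 Introduction

In least squares prediction a pair $(x,y)\in\mathbb R^d\times\mathbb R$ is drawn from an unknown distribution, and a predictor $f$ is judged by its risk $L(f)=\mathbb E(y-f(x))^2$. The benchmark is the best linear predictor $\beta$. A pool based active learner sees the points of an i.i.d. sample of size $n$ and may ask an oracle for $T$ of their labels. We ask how much of each resource is needed to compete with $\beta$ at a given confidence.

Ganti and Gray (2011) gave an early answer. After $T$ rounds their algorithm UPAL has, with probability $1-10\delta$, excess risk
$$O\Big(\frac1n+\frac{n}{\sqrt T}\big(d+\ln(1/\delta)\big)\Big).\tag{1}$$
They assume an invertible covariance, bounded leverage, sub-Gaussian points, and a linear model with bounded noise.

Two later results are closest to ours. Chen and Price (2019) reach expected excess risk $\epsilon$ with $O(\nu d/\epsilon)$ labels, where $\nu=L(\beta)$. Their pool size grows with a leverage bound, which may be infinite. Mourtada, Vaškevičius and Zhivotovskiy (2022) need no assumption on the points. Their learner is passive and uses $O((d\ln(1/\epsilon)+\ln(1/\delta))/\epsilon)$ labels, however small $\nu$ is.

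### 1.1 Contributions

1. Theorem 1 gives a learner whose excess risk, for an arbitrary distribution of the points, is of order
$$\frac{d+\ln(1/\delta)}n+\frac{\nu d+\min\{1,\nu d\}\ln(1/\delta)}T.$$
The label bound improves on the known ones even when the pool is unlimited. Take $\nu=d^{-1/2}$ and $\ln(1/\delta)=\sqrt d$. Passive learning needs order $d/\epsilon$ labels, and so does running the method of Chen and Price $\ln(1/\delta)$ times. We use $O(\sqrt d/\epsilon)$.

2. Theorem 3 shows that neither term can be improved by any adaptive learner when $\epsilon\le\nu/40$. Hence there is no trade-off between pool size and labels. The cost of confidence changes form at $\nu=1/d$.

3. Theorem 2 shows that for UPAL itself (1) can be replaced by $O((d+\ln(1/\delta))(n^{-1}+T^{-3/4}))$, under fewer assumptions.

## 2 Algorithm Design

Let $\eta(x)=\mathbb E[y|x]$, let $\operatorname{cl}(t)$ be the point of $[-1,1]$ nearest to $t$, and put
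$$k=\ln(10/\delta),\qquad D_\nu=d+k\min\{d,1/\nu\}.$$

Like UPAL, we correct for selective querying by importance weights. We apply them to the residuals of a pilot predictor $g$ of risk $O(\nu)$, which makes their variance small.

Without a leverage bound, a few atypical pool points can dominate a least squares fit. Which points these are depends on the unknown $\beta$, and deleting them can change the leverage of every other point. We therefore compute pseudo-labels that remain accurate after any deletion, at a fixed price per deleted point. The final fit may delete points at a comparable price.

**Algorithm 1** (Input: $0<\epsilon\le\nu\le1$, $\delta$, and a pool of $2N$ points with $N\ge(d+k)/\epsilon$)

1. Learn a pilot $g$ on one half of the pool (Lemma 4). Call the other half $x_1,\dots,x_N$.
2. Compute probabilities $\pi_i$ (Lemma 5). Draw independent $Q_i\sim\text{Bernoulli}(\pi_i)$, and query $x_i$ if $Q_i=1$.
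3. From $\zeta_i=Q_i(y_i-g(x_i))/\pi_i$ compute pseudo-labels $\hat\eta\in[-1,1]^N$ (Lemma 6).
4. With $\Lambda$ as in Lemma 7, let $(\hat w,\hat J)$ minimize $\sum_{i\notin J}(\hat\eta_i-w^Tx_i)^2+\Lambda|J|$ over $w\in\mathbb R^d$ and $J\subseteq[N]$.
5. Return $\hat f(x)=\operatorname{cl}(\hat w^Tx)$.

If a step has no solution or would exceed the label budget, the algorithm returns $0$.

## 3 Bounding the excess risk

### 3.1 Main result

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\nu\in(0,1]$, $\delta\in(0,1)$, $n\ge1$ and $T\ge CD_\nu$. There is a learner that queries at most $T$ labels from a pool of $n$ points and, under assumptions B1 and B2, satisfies with probability at least $1-\delta$*
$$L(\hat f)-L(\beta)\le C\left(\frac{d+k}{n}+\frac{\nu d+\min\{1,\nu d\}\,k}{T}\right).$$

### 3.2 Assumptions, and Notation

**B1** (Scale of the labels). $\mathbb E[y^2|x]\le1$ almost surely.

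**B2** (Noise level). $L(\beta)\le\nu$.

B1 holds for binary labels and implies $|\eta|\le1$. It also implies B2 with $\nu=1$. The minimizer $\beta$ exists because the square integrable linear functions form a finite dimensional space.

The letters $C,c$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. We write $\mathbb E_t$ for expectation given the past.

The matrix $X$ has rows $x_i^T$. For a parameter vector $u\in\mathbb R^d$, the symbol $u_i$ always means $u^Tx_i$. For $S\subseteq[N]$ let $G_S=\sum_{i\in S}x_ix_i^T$ and $\langle a,b\rangle_S=\sum_{i\in S}a_ib_i$, with seminorm $\|\cdot\|_S$. Let $P_S$ be the orthogonal projection of $\mathbb R^N$ onto $\{(1_S(i)u_i)_i:u\in\mathbb R^d\}$. Its diagonal entries are the leverage scores $\tau_i(S)=1_S(i)\,x_i^TG_S^+x_i\in[0,1]$, which sum to the rank of $G_S$. We use freely that $x^TG'^+x\le x^TG^+x$ when $0\preceq G\preceq G'$ and $x$ is in the range of $G$. A *random half* of $S$ is a uniformly random subset of $S$.

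Finally, with $K=21$, define
$$\phi(t)=\min\{1,t^2/K^2\},\qquad \rho(t)=\begin{cases}t^2,&|t|\le2,\\ 8-(4-|t|)^2,&2\le|t|\le4,\\ 8,&|t|\ge4,\end{cases}\qquad \chi(t)=t^2-\rho(t).$$
Then $\min\{4,t^2\}\le\rho(t)\le\min\{8,t^2\}$, $|\rho'|\le4$, and $\rho'$ is 2-Lipschitz. On the three ranges $\chi$ equals $0$, $2(|t|-2)^2$ and $t^2-8$. So $\sqrt\chi$ is $\sqrt2$-Lipschitz, and
$$\chi(t)\le2\chi(t')+4(t-t')^2.\tag{2}$$

### 3.3 Overview of the proof

1. Lemma 1 passes from the pool to the population, uniformly over linear functions. It replaces covariance concentration and holds for every distribution.
2. Lemmas 2–4 produce a pilot of risk $O(\nu)$ from $O(D_\nu)$ labels. When $\nu\ge1/d$, a sample of size $4d$ leaves a finite list of candidates. Selecting from this list passively would lose a factor $\ln(1/\nu)$, which Lemma 3 saves by adaptive queries.
3. Lemmas 5 and 6 produce pseudo-labels that are accurate on all subsets of the pool at once.
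4. Lemma 7 is a deterministic analysis of step 4. The error due to atypical points is offset by the amount that clipping gains over $\beta$.

The standard results that we use are stated in the appendix as Theorems A–D.

### 3.4 Full Proof

For $z=(x,r)\in\mathbb R^d\times\mathbb R$, write $h_u(z)=\rho(r-u^Tx)-\rho(r)$ and $\phi_u(z)=\phi(u^Tx)$.

**Lemma 1.** *Let $z_1,\dots,z_N$ be i.i.d. from any distribution, let $0\le A\le29$, and set*
$$\Xi=\sup_{u\in\mathbb R^d}\Big\{N\,\mathbb E[h_u+A\phi_u]-\sum_{i=1}^N\big[h_u+(2A+27)\phi_u\big](z_i)\Big\}.$$
*Then $\mathbb Ee^{c\Xi}\le e^{Cd}$. In particular, $\Xi\le C(d+k)$ with probability at least $1-e^{-k}$.*

*Proof.* Put $b=2A+18$ and $F_w=h_w+b\phi_w$. Since $|h_w|\le\min\{8,4|w^Tx|\}$, we have $F_w^2\le C_0\phi_w$ for an absolute $C_0\ge1$. Let $\lambda=1/(2C_0)$ and $\alpha=\lambda/(2K^2)$.

Take $2N$ i.i.d. points and independent uniform signs $\sigma_1,\dots,\sigma_N$, and set $\sigma_{N+i}=-\sigma_i$. The points of sign $-1$ form the sample, and those of sign $+1$ form an independent copy. Condition on the $2N$ points. For fixed $w$, the bound $\cosh t\le e^{t^2/2}$ gives
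$$\mathbb E_\sigma e^{Y(w)}\le1,\qquad\text{where}\quad Y(w)=\lambda\sum_j\sigma_jF_w(z_j)-\lambda^2\sum_jF_w(z_j)^2.$$

Fix $\kappa>0$. Given $u$, let $S=\{j:|u_j|\le K\}$ and $\Phi=\sum_j\phi(u_j)=|S^c|+\|Xu\|_S^2/K^2$. Define a law $\mathsf Q_u$ on pairs $(B,w)$ as follows. Put each $j\in S$ into $B$ independently with probability $\alpha$, and then draw $w\sim\mathcal N(u,(G_B+\kappa I)^{-1})$. The law $\mathsf Q_0$ does not depend on the signs, and
$$\mathrm{KL}(\mathsf Q_u\|\mathsf Q_0)=|S^c|\ln\tfrac1{1-\alpha}+\tfrac\alpha2\|Xu\|_S^2+\tfrac\kappa2\|u\|^2\le\alpha K^2\Phi+\kappa\|u\|^2.$$

Given $B$, the variable $w^Tx_j$ is Gaussian with mean $u_j$ and variance $s_j^2=x_j^T(G_B+\kappa I)^{-1}x_j$. Let $\mu_j=1_S(j)\,\mathbb E\min\{1,s_j^2\}$. By the Sherman–Morrison formula, $\min\{1,s_j^2\}\le2x_j^T(G_{B\cup\{j\}}+\kappa I)^{-1}x_j$. The right side is independent of $1_B(j)$, so
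$$\sum_j\mu_j\le\frac2\alpha\,\mathbb E\sum_{j\in B}x_j^T(G_B+\kappa I)^{-1}x_j\le\frac{2d}\alpha.$$

At the point $z_j$, with expectations under $\mathsf Q_u$,
$$|\mathbb Eh_w-h_u|\le8\phi_u+8\mu_j,\qquad \tfrac12\phi_u\le\mathbb E\phi_w\le\phi_u+\mu_j.$$
For $j\in S$ the upper bounds follow from the smoothness and boundedness of $\rho$, and from Jensen's inequality for $\min\{1,\cdot\}$. For $j\notin S$ they follow from $\phi_u=1$. The lower bound holds because $|w^Tx_j|\ge|u_j|$ with probability at least $1/2$. Consequently
$$h_u+(A+1)\phi_u-8\mu_j\le\mathbb EF_w\le h_u+(2A+26)\phi_u+(b+8)\mu_j,\qquad \mathbb EF_w^2\le C_0(\phi_u+\mu_j).$$

Apply Theorem B to $Y$, and use $\lambda^2C_0+\alpha K^2=\lambda$. For every $u$,
$$\lambda\sum_{\sigma_j=1}[h_u+A\phi_u](z_j)-\lambda\sum_{\sigma_j=-1}[h_u+(2A+27)\phi_u](z_j)-\kappa\|u\|^2\le Cd+\ln\mathbb E_{\mathsf Q_0}e^{Y(w)}.$$
Take the supremum over $u$, exponentiate, and take expectations. The result is at most $e^{Cd}$. Now let $\kappa\downarrow0$ by monotone convergence, and integrate out the independent copy by Jensen's inequality. ∎

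We turn to the pilot. The next lemma is a known form of the barrier method (see Section 5), and we include its short proof.

**Lemma 2.** *Given any $x_1,\dots,x_N$, not all zero, one can draw $I_1,\dots,I_{4d}$ sequentially from distributions $p^t$, without using labels, so that the weights $a_t=1/(4d\,p^t_{I_t})$ always satisfy $\sum_ta_tx_{I_t}x_{I_t}^T\succeq\frac14G_{[N]}$.*

*Proof.* Pass to the span of the points and change basis so that $G_{[N]}=I$. Start from $A=0$ and $l=-d$. We maintain $Y=(A-lI)^{-1}\succ0$ and $\operatorname{tr}Y\le1$. Let
$$Z=(A-(l+\tfrac12)I)^{-1}\succ0,\qquad \Delta=\operatorname{tr}Z-\operatorname{tr}Y,\qquad W=Z^2/\Delta-Z.$$
From $Z=Y+YZ/2$ we get $\operatorname{tr}YZ=2\Delta$, and Cauchy–Schwarz gives $\operatorname{tr}YZ^2\ge4\Delta^2$. Hence $\operatorname{tr}Z^2\ge2\Delta+2\Delta^2$ and $\operatorname{tr}W\ge1$.

Draw $i$ with probability $p_i$ proportional to $(x_i^TWx_i)_+$. The drawn index has $p_i\le x_i^TWx_i$. Add $x_ix_i^T/p_i$ to $A$, and add $1/2$ to $l$. The new trace is
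$$\operatorname{tr}Z-\frac{x_i^TZ^2x_i}{p_i+x_i^TZx_i}\le\operatorname{tr}Z-\Delta\le1.$$
After $4d$ rounds, $A\succeq dI$. ∎

We use two consequences. First, $\mathbb E_t[a_tF(I_t)]\le\frac1{4d}\sum_iF(i)$ for every $F\ge0$. Second, for any labels $z$, the minimum norm weighted least squares fit $w$ is linear in $z$ and satisfies
$$\|X(w-\beta)\|^2\le4\sum_ta_t(z_{I_t}-\beta^Tx_{I_t})^2.\tag{3}$$
If there is no nonzero point, we make no draws and take $w=0$.

**Lemma 3.** *Let $\mathcal F\subset[-1,1]^N$ be finite and let $\mu>0$. Suppose an unknown $z\in[-1,1]^N$ has $\|f^*-z\|^2\le N\mu$ for some $f^*\in\mathcal F$. By querying at most*
$$R=\Big\lceil\frac1\mu\Big(k+\frac{\ln|\mathcal F|}{\ln(e+1/\mu)}\Big)\Big\rceil$$
*coordinates of $z$, one can find $\tilde z$ such that $\|\tilde z-z\|^2\le CN\mu$ with probability at least $1-2e^{-k}$.*

*Proof.* Put $\lambda=\frac12\ln(e+1/\mu)$. If $\mu$ exceeds a small absolute constant, return $0$. We may therefore assume that $\lambda\ge1$ and $e^{-\lambda}/(8\lambda^2)\ge80\mu$.

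In round $t$ let $q_t(f)\propto\exp(-\lambda\sum_{s<t}\ell_s(f))$, with the losses defined below. Let $g^t$ be a coordinatewise median of $f\sim q_t$, and let
$$U_t=\big\{i:\ q_t\big(|f_i-g^t_i|>\lambda^{-1/2}\big)>e^{-\lambda}\big\}.$$
Draw $I_t$ from $p^t$, the equal mixture of the uniform distributions on $[N]$ and on $U_t$. If $U_t$ is empty, take $p^t$ uniform. Set
$$a_t=\frac1{Np^t_{I_t}}\le2,\qquad \ell_t(f)=a_t(f_{I_t}-z_{I_t})^2,\qquad m_t=-\frac1\lambda\ln\mathbb E_{f\sim q_t}e^{-\lambda\ell_t(f)}.$$
Both $\ell_t$ and $m_t$ lie in $[0,8]$, and $\mathbb E_t\ell_t(f)=\|f-z\|^2/N$. Telescoping gives $\sum_tm_t\le\sum_t\ell_t(f^*)+\lambda^{-1}\ln|\mathcal F|$. By the two parts of Theorem A, with probability at least $1-2e^{-k}$,
$$\sum_{t\le R}\mathbb E_tm_t\le40R\mu.\tag{4}$$
By the choice of the median, $|f_i-z_i|\ge|g^t_i-z_i|$ with $q_t$-probability at least $1/2$. Call round $t$ *settled* if $|U_t|\le N/\lambda$.

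*Unsettled rounds.* For $i\in U_t$ we have $q_t(|f_i-z_i|\ge\frac12\lambda^{-1/2})\ge e^{-\lambda}$. If $|g_i^t-z_i|\ge\frac12\lambda^{-1/2}$ this follows from the median property, and otherwise from the definition of $U_t$. So when $I_t\in U_t$,
$$\lambda m_t\ge e^{-\lambda}(1-e^{-a_t/4})\ge e^{-\lambda}a_t/8.$$
In an unsettled round this gives $\mathbb E_tm_t\ge e^{-\lambda}/(8\lambda^2)\ge80\mu$. By (4), at least half of the rounds are settled.

*Settled rounds.* Let $\xi=\lambda\ell_t(g^t)\le8\lambda$. If $\xi\le8$, the median property gives $\lambda m_t\ge-\ln\frac{1+e^{-\xi}}2\ge\xi/27$.

Suppose $\xi>8$. Then $I_t\notin U_t$, because $a_t\le2/\lambda$ on $U_t$. Also $|g^t_{I_t}-z_{I_t}|>2\lambda^{-1/2}$. Hence $\ell_t(f)\ge\ell_t(g^t)/4$ outside a set of $q_t$-probability at most $e^{-\lambda}$. Thus $e^{-\lambda m_t}\le e^{-\xi/4}+e^{-\lambda}\le2e^{-\xi/8}$, and again $\lambda m_t\ge\xi/27$.

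So $\|g^t-z\|^2\le27N\,\mathbb E_tm_t$ in every settled round. Let $\tilde z$ be the average of $g^t$ over these rounds. Convexity and (4) finish the proof. ∎

**Lemma 4.** *Assume B1, B2 and $N\nu\ge d+k$. With $N$ pool points and at most $CD_\nu$ labels, one can find $g:\mathbb R^d\to[-1,1]$ such that $L(g)\le C_1\nu$ with probability at least $1-5e^{-k}$.*

*Proof.* Let $z_i=\operatorname{cl}(y_i)$ and $r_i=z_i-\beta^Tx_i$. Since $|\operatorname{cl}(y)-\eta|\le|y-\eta|$, we have $\mathbb Er_i^2\le2L(\beta)\le2\nu$. By Theorem A, with probability at least $1-e^{-k}$,
$$\sum_i\min\{N\nu/k,\ r_i^2\}\le5N\nu.$$
Fix a labeled pool with this property, and let $J_0=\{i:r_i^2>N\nu/k\}$. Then $|J_0|\le5k$, and both $\sum_{i\notin J_0}r_i^2$ and $\sum_i\min\{1,r_i^2\}$ are at most $5N\nu$. We first find $\tilde z\in\mathbb R^N$ with
$$\sum_i\min\{1,(\tilde z_i-\beta^Tx_i)^2\}\le CN\nu.\tag{5}$$

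*Case $\nu d<1$.* Run Lemma 2 a total of $R=\lceil16k\rceil$ times, each time on the points not yet queried. This costs $O(dk)$ labels. Let $w^1,\dots,w^R$ be the fits to $z$, and let $O$ be the set of points never queried.

The runs query disjoint sets, so at most $5k$ of them touch $J_0$. In each run, $\sum_{t:I_t\notin J_0}a_tr_{I_t}^2$ exceeds $100N\nu$ with conditional probability at most $1/20$. With probability at least $1-e^{-k}$, this happens in at most $R/10+k$ runs. By (3), a strict majority of the fits then satisfy $\|X(w^j-\beta)\|_O^2\le400N\nu$.

Choose any $w$ that has this majority property in place of $\beta$. Two majorities intersect, so $\|X(w-\beta)\|_O^2\le1600N\nu$. Taking $\tilde z_i=w^Tx_i$ on $O$ and $\tilde z_i=z_i$ elsewhere gives (5).

*Case $\nu d\ge1$.* Run Lemma 2 once, and put $s=\nu d+k$. With probability at least $1-e^{-k}$,
$$\sum_{t:I_t\notin J_0}\min\{N\nu/s,\ a_tr_{I_t}^2\}\le11N\nu.$$
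Let $J$ consist of the queried indices that lie in $J_0$ or at which a term of this sum is capped. Then $|J|\le16s$. If the labels on $J$ were replaced by $\beta^Tx_i$, the fit $w^\circ$ would satisfy $\|X(w^\circ-\beta)\|^2\le44N\nu$ by (3). It follows that $\|\operatorname{cl}(Xw^\circ)-z\|^2\le CN\nu$.

The learner does not know $J$. However, each set of at most $16s$ queried indices determines a known affine space of fits, of dimension at most $16s$, obtained by varying the labels on that set. One of these spaces contains $w^\circ$. Their number is at most
$$\sum_{j\le16s}\binom{4d}j\le\nu^{-16s}(1+\nu)^{4d}.$$
Cover the clipped predictions of each space at scale $\nu$ by Theorem D. The union $\mathcal F$ of the covers has $\ln|\mathcal F|\le Cs\ln(e+1/\nu)$, and contains an $f^*$ with $\|f^*-z\|^2\le CN\nu$. Lemma 3 with $\mu=C\nu$ now gives (5), using $O(s/\nu)=O(d+k/\nu)$ labels.

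*Conclusion.* In both cases, let $w^0$ minimize $\sum_i\min\{1,(\tilde z_i-w^Tx_i)^2\}$, and put $u=w^0-\beta$. By (5), $\sum_i\min\{1,u_i^2\}\le CN\nu$. Lemma 1 with $r=0$ and $A=0$ gives $\mathbb E\min\{4,(u^Tx)^2\}\le C\nu$. Clipping does not increase the risk, because $|\eta|\le1$. Hence $g(x)=\operatorname{cl}(x^Tw^0)$ satisfies
$$L(g)\le2L(\beta)+2\,\mathbb E\min\{4,(u^Tx)^2\}\le C_1\nu.\qquad∎$$

From now on we fix such a $g$ and work on the second half of the pool, with $\epsilon\le\nu$ and $N\epsilon\ge d+k$. We regard $\eta$ and $g$ also as vectors in $\mathbb R^N$. Put
$$V=N\epsilon/k\ge1,\qquad m=\nu k/\epsilon,\qquad v_i=\mathbb E[(y_i-g_i)^2|x_i]\le4.$$
Note that $Vm=N\nu$. By Theorem A, with probability at least $1-e^{-k}$,
$$\sum_iv_i\le C_2N\nu.\tag{6}$$
Given the points, the $\zeta_i$ are independent, with mean $\eta_i-g_i$ and second moment $v_i/\pi_i$. Below, $\pi_i=0$ occurs only if $x_i=0$. Such indices contribute nothing and are omitted from sums involving $1/\pi_i$.

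**Lemma 5.** *From the unlabeled points one can compute probabilities $\pi_i$ with $\sum_i\pi_i\le4\nu D_\nu/\epsilon$, and a matrix $M\succeq0$, with the following properties. If (6) holds, $|S^c|\le m$, and $B$ is a random half of $S$, then*

*(a) $M\preceq2G_S$;*

*(b) $\sum_{i\in S}(v_i/\pi_i)\,u_i^2\le CV\|Xu\|_S^2$ for all $u$;*

*(c) $\mathbb E\sum_{i\in B}(v_i/\pi_i)\,x_i^T(G_B+M)^+x_i\le C(N\epsilon+V|S^c|)$.*

*Proof. Case $\nu d\ge1$.* Let $B_0$ be a random half of $[N]$, and let $\bar\tau_i=\mathbb E\tau_i(B_0)$. Take
$$M=0,\qquad\pi_i=\min\{1,\ \nu\bar\tau_i/\epsilon+1/V\}.$$
Then $\sum_i\pi_i\le(\nu d+k)/\epsilon$. Part (a) is trivial, and (b) follows from $v_i/\pi_i\le4V$.

For (c), take $B=B_0\cap S$. The differences $\tau_i(B)-\tau_i(B_0)$ for $i\in B$ are nonnegative. Their sum is
$$\operatorname{rank}G_B-\operatorname{rank}G_{B_0}+\sum_{i\in B_0\setminus S}\tau_i(B_0)\le|S^c|.$$
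So the left side of (c) is at most
$$\sum_i\frac{v_i\bar\tau_i}{\pi_i}+4V|S^c|\le4d+\frac\epsilon\nu\sum_iv_i+4V|S^c|\le C(N\epsilon+V|S^c|).$$

*Case $\nu d<1$.* Apply Theorem C with $\alpha=1/(2m)$ to get $M=\sum_i\omega_ix_ix_i^T$, and let $H=\{i:\omega_i<1\}$. Take $\pi_i=1$ on $H$, and $\pi_i=x_i^TM^+x_i/\alpha\le1$ elsewhere. Then $\sum_i\pi_i\le2d/\alpha=4\nu dk/\epsilon$.

Since $\omega_ix_ix_i^T\preceq\alpha M$, we have $G_S\succeq(1-\alpha|S^c|)M$, which gives (a). For $i\notin H$ we have $u_i^2/\pi_i\le\alpha\,u^TMu$. Hence the left side of (b) is at most $(4+2\alpha\sum_iv_i)\|Xu\|_S^2$. In (c), bound $x_i^T(G_B+M)^+x_i$ by $\tau_i(B)$ on $H$, and by $x_i^TM^+x_i$ elsewhere. This gives at most $4d+\alpha\sum_iv_i$. Both parts follow, since $\alpha\sum_iv_i\le C_2V/2$ and $V\le N\epsilon$. ∎

**Lemma 6.** *Condition on points that satisfy (6). From the $\zeta_i$ one can compute $\hat\eta\in[-1,1]^N$ such that, with probability at least $1-e^{-k}$,*
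$$\|P_S(\eta-\hat\eta)\|^2\le C_4(N\epsilon+V|S^c|)\qquad\text{for every }S\subseteq[N].\tag{7}$$

*Proof.* Let $\psi(a)=\ln(1+a+a^2)$. For fixed $t\in\mathbb R^N$, independence and $1+a\le e^a$ give
$$\mathbb E\exp\sum_i\Big[\psi\Big(\frac{\zeta_it_i}V\Big)-\frac{t_i(\eta_i-g_i)}V-\frac{v_it_i^2}{\pi_iV^2}\Big]\le1.\tag{8}$$

Define a law $\mathsf Q_{S,u}$ on pairs $(B,t)$ as follows. Let $B$ be a random half of $S$, draw $\theta\sim\mathcal N(0,V(G_B+M)^+)$, and set $t_i=1_B(i)\,x_i^T(u+\theta)$. The statistic
$$\Psi(S,u)=2V\,\mathbb E_{\mathsf Q_{S,u}}\sum_i\psi(\zeta_it_i/V)$$
depends only on the observed data.

Let $|S^c|\le m$. The component of $u$ in the kernel of $G_B+M$ does not affect $t$. So, by Lemma 5(a),
$$\mathrm{KL}(\mathsf Q_{S,u}\|\mathsf Q_{[N],0})\le|S^c|\ln2+\frac{\mathbb E\,u^T(G_B+M)u}{2V}\le|S^c|+\frac{3\|Xu\|_S^2}{2V}.$$
Write $\Omega(S,u)=\|Xu\|_S^2+N\epsilon+V|S^c|$. Under $\mathsf Q_{S,u}$ we have $\mathbb Et_i=1_S(i)u_i/2$. Parts (b) and (c) of Lemma 5 give $\mathbb E\sum_iv_it_i^2/\pi_i\le CV\,\Omega(S,u)$.

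Apply Theorem B to (8) with prior $\mathsf Q_{[N],0}$, and recall that $Vk=N\epsilon$. With probability at least $1-e^{-k}$, for all such $S$ and all $u$,
$$\Psi(S,u)\le\langle Xu,\eta-g\rangle_S+C_3\,\Omega(S,u).$$
Since $\psi(a)+\psi(-a)=\ln(1+a^2+a^4)\ge0$, we have $\Psi(S,u)\ge-\Psi(S,-u)$. Therefore
$$\big|\Psi(S,u)-\langle Xu,\eta-g\rangle_S\big|\le C_3\,\Omega(S,u)\qquad\text{for all $u$ and all }|S^c|\le m.\tag{9}$$

Let $\hat\eta$ be the vector of least norm in $[-1,1]^N$ that satisfies (9) in place of $\eta$ and has $\|\hat\eta-g\|^2\le C_2N\nu$. These constraints define a compact convex set. It contains $\eta$, because $(\eta_i-g_i)^2\le v_i$.

For $|S^c|\le m$ we obtain $\langle Xu,\eta-\hat\eta\rangle_S\le2C_3\Omega(S,u)$. Choose $u$ so that $Xu=P_S(\eta-\hat\eta)/(4C_3)$ on $S$. This yields (7) with constant $16C_3^2$. For $|S^c|>m$, use $\|\eta-\hat\eta\|^2\le4C_2N\nu\le4C_2V|S^c|$. ∎

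For the rest of the proof, let $r=\eta(x)-\beta^Tx$ and $z_i=(x_i,r_i)$.

**Lemma 7.** *Suppose (7) holds, and run step 4 with $\Lambda=(16C_4+164)V$. Then $u=\hat w-\beta$ satisfies*
$$\sum_i[h_u+27\phi_u](z_i)\le\sum_i\min\big\{\tfrac{63}{64}\chi(r_i),\ 5\Lambda\big\}+4C_4N\epsilon.$$

*Proof.* Let $J=\{i:\frac{63}{64}\chi(r_i)>5\Lambda\}$ and $S=[N]\setminus(J\cup\hat J)$. Write
$$\hat r_i=r_i-u_i,\qquad Z=\sum_{i\in S}(\hat r_i^2-r_i^2),\qquad U=\|Xu\|_S^2,\qquad\mathcal E=\|P_S(\eta-\hat\eta)\|^2.$$
We compare the minimizer $(\hat w,\hat J)$ with two competitors.

The first deletes $J\cup\hat J$ and fits $\hat\eta$ on $S$ by least squares. The comparison gives $\|P_S(\hat\eta-X\hat w)\|^2\le\Lambda|J|$. Hence $\|P_S\hat r\|^2\le2\Lambda|J|+2\mathcal E$, and
$$Z=-2\langle\hat r,Xu\rangle_S-U\le4\Lambda|J|+4\mathcal E-U/2.\tag{10}$$

The second is $(\beta,J)$. The comparison gives
$$Z+2\langle\eta-\hat\eta,Xu\rangle_S+\Lambda|\hat J|\le\sum_{i\in\hat J\setminus J}(\hat\eta_i-\beta^Tx_i)^2+\Lambda|J|.$$
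Each square on the right is at most $2r_i^2+8\le2\chi(r_i)+24$. So
$$Z\le\Lambda|J|+\mathcal E+U+2\sum_{i\in\hat J\setminus J}\chi(r_i)-(\Lambda-24)|\hat J|.\tag{11}$$
Adding $3/4$ of (10) to $1/4$ of (11), we get
$$Z+\frac U8\le4\Lambda|J|+4\mathcal E+\frac12\sum_{i\in\hat J\setminus J}\chi(r_i)-\frac{\Lambda-24}4|\hat J|.\tag{12}$$

We have $27\phi(u_i)\le u_i^2/16$. By (2), $\chi(r_i)/64\le\chi(\hat r_i)+u_i^2/16$. Therefore
$$[h_u+27\phi_u](z_i)\le\hat r_i^2-r_i^2+\tfrac18u_i^2+\tfrac{63}{64}\chi(r_i).$$
Use this bound on $S$, and the trivial bound $35$ off $S$. By (12) and (7), the total is at most
$$\tfrac{63}{64}\sum_{i\notin J}\chi(r_i)+4\Lambda|J|+4C_4N\epsilon+(4C_4V+35)(|J|+|\hat J|)-\frac{\Lambda-24}4|\hat J|.$$
The claim follows because $4C_4V+35\le(\Lambda-24)/4$. ∎

**Proof of Theorem 1.** We first analyze Algorithm 1. We need the conclusion of Lemma 4 and the following five events. Each adds at most $e^{-k}$ to the failure probability, so the total is at most $10e^{-k}=\delta$.

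- Inequality (6).
- Inequality (7).
- The bound $\sum_iQ_i\le2\sum_i\pi_i+k$, from Theorem A.
- The conclusion of Lemma 1 with $A=0$.
- The bound $\sum_i\min\{\frac{63}{64}\chi(r_i),5\Lambda\}\le N\,\mathbb E\chi(r)+315\Lambda k$, from Theorem A with $\theta=1/63$.

On these events the algorithm uses at most $C_5\nu D_\nu/\epsilon$ labels. Since $|\eta|\le1$, we have $(\eta(x)-\hat f(x))^2\le\rho(r-u^Tx)$ for $u=\hat w-\beta$. Lemmas 1 and 7 now give
$$L(\hat f)-L(\beta)=\mathbb E(\eta-\hat f)^2-\mathbb Er^2\le\mathbb Eh_u-\mathbb E\chi(r)\le\frac{C(d+k)+315\Lambda k}N+4C_4\epsilon\le C\epsilon.$$

Given $n$ and $T\ge C_5D_\nu$, set $N=\lfloor n/2\rfloor$ and $\epsilon=\max\{(d+k)/N,\ C_5\nu D_\nu/T\}$. If $N=0$ or $\epsilon>1$, return $0$, whose excess risk is at most $1$. If $\epsilon\le\nu$, run Algorithm 1. If $\nu<\epsilon\le1$, run it with $\nu$ replaced by $\epsilon$, which needs at most $C_5D_\epsilon\le C_5D_\nu\le T$ labels. The theorem follows because $\nu D_\nu=\nu d+\min\{1,\nu d\}k$. ∎

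### 3.5 The case of UPAL

In round $t$, UPAL draws $I_t$ from a distribution $p^t$ on the pool that depends on the past. After $T$ rounds it returns a minimizer $h_A$ of $\sum_ta_t(y_{I_t}-h^Tx_{I_t})^2$, where $a_t=1/(np^t_{I_t})$. The only property of $p^t$ that we use is $p_i^t\ge1/(nT^{1/4})$.

We recall three of the assumptions of Ganti and Gray. A0 says that $\Sigma=\mathbb Exx^T$ is invertible. A1 says that $\|\Sigma^{-1/2}x\|\le\gamma_0\sqrt d$. A3 says that $\eta(x)=\beta^Tx$ and $|y-\beta^Tx|\le2$.

**Theorem 2.** *Assume $|y|\le1$ and A3. With probability at least $1-\delta$, the predictor $\operatorname{cl}(h_A^Tx)$ has excess risk at most $C(d+k)(n^{-1}+T^{-3/4})$. The same bound holds for $h_A$ itself if also A0 and A1 hold and $\min\{n,T^{3/4}\}\ge C\gamma_0^2d(d+k)$.*

Up to constants, the last condition is implied by the thresholds on $n$ and $T$ required for (1).

*Proof.* Let $z_i=(x_i,r_i)$ with $r_i=y_i-\beta^Tx_i$, and let $W=T^{1/4}$. Condition on the labeled pool. Using independent coins, put $Z_t=z_{I_t}$ with probability $a_t/W$, and $Z_t=(0,0)$ otherwise. Given the past, index $i$ is drawn and retained with probability $1/(nW)$, so the $Z_t$ are i.i.d.

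Apply Lemma 1 with $A=29$ to the $Z_t$, and integrate out the coins by Jensen's inequality. Then apply Lemma 1 with $A=1$ to the pool. With probability at least $1-\delta$, for all $u$,
$$\mathbb E[h_u+\phi_u]\le\frac1n\sum_i[h_u+29\phi_u](z_i)+\frac{C(d+k)}n\le\frac1T\sum_ta_t[h_u+85\phi_u](z_{I_t})+\epsilon_0,$$
where $\epsilon_0=C(d+k)(1/n+W/T)$.

Since $|r_i|\le2$, we have $[h_u+85\phi_u](z_i)\le(r_i-u_i)^2-r_i^2+u_i^2=2u_i(u_i-r_i)$. For $u=h_A-\beta$, the weighted sum of the right side vanishes by the normal equations. So $\mathbb Eh_u+\mathbb E\phi_u\le\epsilon_0$. The clipped predictor has excess risk at most $\mathbb Eh_u$, which proves the first claim.

By A3 this excess risk is nonnegative, so $\mathbb E\phi_u\le\epsilon_0$. By A1, $\mathbb E\phi_v=v^T\Sigma v/K^2$ whenever $v^T\Sigma v\le K^2/(\gamma_0^2d)$. Also, $\mathbb E\phi_v$ is nondecreasing along rays. Hence $\epsilon_0<1/(\gamma_0^2d)$ forces $L(h_A)-L(\beta)=u^T\Sigma u\le K^2\epsilon_0$. ∎

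## 4 Lower bounds

**Theorem 3.** *Let $\nu\in(0,1]$, $0<\epsilon\le\nu/40$ and $\delta\le1/16$. Suppose a learner uses a pool of size $n$ and at most $T$ adaptive queries, and may return any function. If its excess risk is at most $\epsilon$ with probability at least $1-\delta$ for every distribution satisfying B1 and B2, then*
$$n\ge c\,\frac{d+k}\epsilon\qquad\text{and}\qquad T\ge c\,\frac{\nu d+\min\{1,\nu d\}k}\epsilon.$$

*Proof.* In every instance below $\eta$ is linear, so the excess risk is $\mathbb E(\hat f-\eta)^2$. Let $e_1,\dots,e_d$ be the standard basis, and let $T_j$ count the queried copies of $e_j$. Let $\sigma$ be uniform on $\{\pm1\}^d$. We regard the sign of $\hat f(e_j)$ as a guess of $\sigma_j$.

*Pool size.* Let $p=8\epsilon$ and $y=\sigma^Tx$. First let $x=e_1$ with probability $p$, and $x=0$ otherwise. With probability $(1-p)^n/2$ the pool misses $e_1$ and the guess is wrong, which costs at least $p$. So $n\ge\ln(1/(2\delta))/(2p)$.

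Next spread the mass $p$ equally over $e_1,\dots,e_d$, and suppose $np\le d/4$. With probability at least $1/2$, at least $d/2$ of these vectors are unseen. Given this, at least half of their signs are guessed wrongly with probability at least $1/2$. That costs at least $p/4>\epsilon$. So $n>d/(4p)$.

*The term $\nu d/\epsilon$.* Let $x$ be uniform on $e_1,\dots,e_d$. At $e_j$ let $y=\pm\sqrt\nu$, with mean $\sigma_j\sqrt{10\epsilon}$. Flipping $\sigma_j$ changes the law of one such label by at most $40\epsilon/\nu$ in KL divergence. By the chain rule and Pinsker's inequality, it changes the law of the transcript by at most $(20\epsilon\,\mathbb E_\sigma T_j/\nu)^{1/2}$ in total variation.

If $T\le\nu d/(80\epsilon)$, the average of this distance over $\sigma$ and $j$ is at most $1/2$. The expected fraction of wrong guesses is then at least $1/4$. With probability at least $1/7$ the fraction is at least $1/8$, and the excess risk exceeds $\epsilon$. So $T>\nu d/(80\epsilon)$.

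*The confidence term.* Let $x$ be uniform on $e_1,\dots,e_b$, where $b=\min\{d,\lfloor1/\nu\rfloor\}$. Put $p=5\epsilon/\nu$. Under $\mathbb P_0$ all labels are zero. Under $\mathbb P_j$, a label at $e_j$ equals $\sqrt{b\nu/p}$ with probability $p$, and labels are otherwise zero. Then $\mathbb E_j[y^2|x]\le1$, $\mathbb E_jy^2=\nu$ and $\mathbb E_j\eta^2=5\epsilon$.

Choose $j$ with $\mathbb E_0T_j\le T/b$. The event that $\mathbb E_x\hat f(x)^2\le\epsilon$ and $T_j\le4T/b$ has $\mathbb P_0$-probability at least $1/4$. Its $\mathbb P_j$-probability is therefore at least $\frac14(1-p)^{4T/b}\ge\frac14e^{-8pT/b}$. On this event the learner fails under $\mathbb P_j$, because $\sqrt5-1>1$. Hence
$$T\ge\frac{b\nu}{40\epsilon}\ln\frac1{4\delta},\qquad\text{where }\ b\nu\ge\tfrac12\min\{1,\nu d\}.\qquad∎$$

## 5 Related Work

Importance weights were used for stream based active learning by Beygelzimer, Dasgupta and Langford (2009), and Ganti and Gray (2011) brought them to pools. Sabato and Munos (2014) study distribution dependent gains in active regression. Bibaut et al. (2021) analyze weighted risk minimization on adaptively collected data through entropy conditions.

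Chen and Price (2019) prove that order $\nu d/\epsilon$ labels are necessary and sufficient at constant confidence, so that part of Theorem 3 is due to them. Their pool has size $O(\gamma_0^2d(\ln(d/\delta)+\nu/\epsilon))$, which can be smaller than ours when $\gamma_0$ is small. Their method is efficient and does not need B1. Dereziński, Warmuth and Hsu (2022) construct unbiased estimators with bounds in expectation, and Gajjar et al. (2026) treat constrained active regression.

Assumption B1 is the setting of Mourtada et al. (2022). They show that nonlinear outputs are necessary there, and that plain clipped least squares can fail with constant probability. The noiseless instances in our pool size bound follow their lower bound. Tajdini et al. (2026) use their predictor under weaker moment conditions. Both papers concern passive learning, whereas our subject is the range $\nu\ll1$ and $T\ll n$.

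Several of our tools are borrowed.

- PAC-Bayesian smoothing with a logarithmic influence function is due to Audibert and Catoni (2011) and Catoni and Giulini (2017). Oliveira (2016) used Gaussian smoothing for lower tails of quadratic forms, and priors depending on a double sample appear in Catoni (2007).
- The leverage bound for a random subsample in Lemma 1, and Theorem C, come from Cohen et al. (2015).
- Lemma 2 is the lower barrier of Batson, Spielman and Srivastava (2012), randomized as in Chkifa and Dolbeault (2024).
- Lemma 3 starts from the standard analysis of exponential weights (Cesa-Bianchi and Lugosi, 2006). Price and Zhou (2023) also combine such weights with queries in an uncertain region.
- The majority step in Lemma 4 is the device used by Hsu and Sabato (2016).
- Weighting the residuals of a pilot is the difference estimator of survey sampling. Step 4 is a penalized form of least trimmed squares (Rousseeuw, 1984). The thinning in Theorem 2 is the rejection sampling of Zadrozny, Langford and Abe (2003).

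The steps that we believe to be new are the deletion-stable pseudo-labels of Lemmas 5 and 6, and the pilot of Lemmas 3 and 4, which has no logarithmic overhead.

## 6 Conclusions and Discussion

We determined, up to absolute constants, the pool size and the number of labels needed to compete with the best linear predictor when $\epsilon\le\nu/40$. Three questions remain. Algorithm 1 is not computationally efficient, and we do not know whether an efficient learner can match it. It takes an upper bound $\nu$ as input, and we have not shown how to adapt to an unknown noise level. Finally, our lower bound on the confidence term in $T$ uses labels outside $[-1,1]$, so that term may be smaller for binary labels.

## A Some results from probability and linear algebra

**Theorem A** (Multiplicative Chernoff bounds). *Let $Y_1,\dots,Y_R\in[0,b]$ be adapted, and let $\theta\in(0,1]$. Each of the following holds with probability at least $1-e^{-k}$:*
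$$\sum_tY_t\le(1+\theta)\sum_t\mathbb E_tY_t+\frac{bk}\theta,\qquad\qquad\sum_t\mathbb E_tY_t\le2\sum_tY_t+2bk.$$

Both follow from Markov's inequality for an exponential supermartingale, using $e^a\le1+a+a^2$ and $e^{-a}\le1-a/2$ on $[0,1]$. We take $\theta=1$ unless stated otherwise.

**Theorem B** (Donsker–Varadhan; see Catoni, 2007). *For probability measures $\mathsf P,\mathsf Q$ and a $\mathsf Q$-integrable function $Y$, we have $\mathbb E_{\mathsf Q}Y\le\mathrm{KL}(\mathsf Q\|\mathsf P)+\ln\mathbb E_{\mathsf P}e^Y$. In particular, suppose $\mathsf P$ is fixed and $Y$ is a random function with $\mathbb Ee^{Y(w)}\le1$ for every $w$. Then with probability at least $1-e^{-k}$, $\mathbb E_{\mathsf Q}Y\le\mathrm{KL}(\mathsf Q\|\mathsf P)+k$ for all such $\mathsf Q$.*

**Theorem C** (Cohen et al., 2015, Lemma 1). *For any $x_1,\dots,x_N\in\mathbb R^d$ and $\alpha\in(0,1]$ there are weights $\omega_i\in[0,1]$, at most $d/\alpha$ of them different from $1$, such that $M=\sum_i\omega_ix_ix_i^T$ satisfies $\omega_i\,x_i^TM^+x_i\le\alpha$ for all $i$.*

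**Theorem D** (Haussler, 1995). *Let $\nu\in(0,1]$. For any probability measure, a class of $[-1,1]$-valued functions of pseudo-dimension at most $q$ has an $L_1$ cover of radius $\nu$ and size at most $e(q+1)(4e/\nu)^q$.*

Clipping a $q$-dimensional affine space of functions gives a class of pseudo-dimension at most $q$, because clipping is nondecreasing.
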